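\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Vh}{\widehat{V}}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Dual Adaptivity by Ridge Regression: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner has dual adaptivity if its regret on every interval reflects the curvature of the losses on that interval, although it is never told whether they are convex, exponentially concave or strongly convex. \citet{UMA} proved that this is achievable. The existing proofs rely on a grid of parameters and on separate analyses of several expert-algorithms, and we give a short, self-contained proof that needs neither. In each round we start two ridge regressions on a lifted domain that was recently used for static regret. One determinant computation controls both: it gives a factor $d+1$ for the first, while for the second all but two dimensions cancel. The result is an inequality that holds for all learning rates and adds up over intervals. It yields every bound of the original theorem with smaller constants, and with $O(\log t)$ active experts in place of $O(\log^2 t)$. An appendix proves the theorem for the original algorithm as well.
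\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner and an adversary interact for $T$ rounds \citep{Zinkevich}. In round $t$, the learner commits to a point $\w_t$ of a convex set $\Omega\subseteq\R^d$, and then pays $f_t(\w_t)$ for a convex function $f_t$ chosen by the adversary. Its regret on an interval $J\subseteq[T]$ is
\[
\Reg(J)=\sum_{t\in J} f_t(\w_t)-\min_{\w\in\Omega}\sum_{t\in J} f_t(\w).
\]
The case $J=[T]$ is the static regret, which says little when the best decision moves over time. For this reason, \citet{HS} and \citet{DGS} ask for a guarantee on all intervals. The largest value of $\Reg(J)$ with $|J|=\tau$ is called the strongly adaptive regret.

How small it can be made depends on the curvature of the losses. \citet{UMA} prove that one algorithm, UMA, attains the rates $O(\sqrt{\tau\log T})$, $O(\frac d\alpha\log\tau\log T)$ and $O(\frac1\lambda\log\tau\log T)$ for convex, $\alpha$-exp-concave and $\lambda$-strongly convex losses, without knowing the type or the modulus. Their proof analyzes two expert-algorithms on two families of surrogate losses. It then combines copies of them over a grid of learning rates and a system of covering intervals, tunes the rate on each interval, and merges the resulting bounds. The later proofs of \citet{UMA23} are more modular, but they too depend on grids and on several expert-algorithms.

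This paper shows that much less is needed. We keep the aggregation rule of UMA and replace its experts, which shortens the proof in three ways.
\begin{itemize}
\item \emph{There is no grid.} Each expert fits the learning rate together with the decision, through the change of variables that \citet{Asgari} and \citet{Lift} use for static regret.
\item \emph{There is one expert-algorithm.} Both surrogate losses become square losses, and both are handled by ridge regression. The same determinant gives the bound for exp-concave functions and the dimension-free bound for strongly convex functions.
\item \emph{The second-order bounds are tuned last.} We prove an inequality that is additive over time and valid for every learning rate. It is summed along one chain of intervals, and the rate is chosen afterwards.
\end{itemize}
The whole argument is in Section~\ref{sec:analysis}, and it quotes no regret bound or covering lemma from the literature. Appendix~\ref{app} treats UMA itself, with its original experts and constants.

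\section{Related work}
We go through the work on static and adaptive regret that we draw on, and say what is taken from each source.

\subsection{Static regret}
When the curvature is known, online gradient descent gives $O(\sqrt T)$ regret for convex functions \citep{Zinkevich} and $O(\frac1\lambda\log T)$ for strongly convex ones, and online Newton step (ONS) gives $O(\frac d\alpha\log T)$ for exp-concave ones \citep{HAK}. Adaptive online gradient descent (AOGD) allows the strong convexity to vary \citep{BHR}. Bounding regret by a log-determinant is classical in online regression \citep{Vovk,AW}, and our analysis of the experts starts from that method.

For unknown curvature, MetaGrad \citep{MetaGrad} runs one expert for each learning rate in a grid, and averages the experts with weights tilted by their rates. Maler \citep{Maler} adds a surrogate loss for strong convexity. Our two losses and the tilted average come from these papers.

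The closest work on the side of the experts is that of \citet{Asgari} and \citet{Lift}. Both remove the grid by lifting a decision $\bu$ and a rate $\eta$ to $(\eta\bu,\eta)$, a conic lifting of the kind used in approachability \citep{ABH}. \citeauthor{Asgari} couples a quadratic leader on the cone to a wealth process, and obtains a dimension-free bound from a Schur complement. Our second type of expert is a plainer version of that leader. \citeauthor{Lift} observe that both surrogates become convex quadratics, and merge their matrices by a parallel sum to obtain a single universal learner. The lifting, and the fact that it permits dimension-free bounds, are thus due to these two papers, which study static regret. Our contribution is the common determinant argument for the two losses and its use in a short proof of dual adaptivity.

\subsection{Adaptive regret}
Adaptive algorithms restart their experts and treat them as sleeping experts \citep{FSSW}. For a known type of function, the three rates above are due to \citet{Jun}, \citet{HS} and \citet{ZYJZ}, respectively. A common restart schedule is given by the geometric covering (GC) intervals of \citet{DGS}. We use the sparser schedule in which one interval starts in each round \citep{GLL,ZLZ}.

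\citet{UMA} extend the tilted average to sleeping experts, and our Lemma~\ref{lem:meta} is their potential argument in compact form. \citet{UMA23} aggregate instead with a sleeping version of Adapt-ML-Prod \citep{GSE}. The most modular of their algorithms, UMA3, runs Maler on each GC interval. A complete proof along that route needs the analyses of Adapt-ML-Prod, of the meta-algorithm and grid of Maler, and of the expert-algorithms inside Maler.

\section{Main results}
We fix the setting and recall the theorem of \citet{UMA}. Our algorithm and its guarantee follow.

\subsection{Preliminaries}
Norms are Euclidean, $\|\x\|_A^2=\x^\top A\x$, and $\log$ is the natural logarithm. The learner knows the positive constants $D$ and $G$ below.

\begin{ass}\label{ass:1}
The set $\Omega$ is nonempty, closed and convex, and $\|\x-\y\|\le D$ for all $\x,\y\in\Omega$.
\end{ass}
\begin{ass}\label{ass:2}
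Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\Omega$.
\end{ass}
\begin{definition}
We call $f$ $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\Omega$, and $\lambda$-strongly convex if $f(\x)-f(\y)\le\langle\nabla f(\x),\x-\y\rangle-\frac\lambda2\|\x-\y\|^2$ for all $\x,\y\in\Omega$.
\end{definition}

Write $\g_t=\nabla f_t(\w_t)$ and $\beta=\frac12\min\{\frac1{4GD},\alpha\}$. Given a comparator $\w\in\Omega$ and an interval $J$, let
\[
R_J=\sum_{t\in J}\langle\g_t,\w_t-\w\rangle,\qquad
V_J=\sum_{t\in J}\langle\g_t,\w_t-\w\rangle^2,\qquad
\Vh_J=G^2\sum_{t\in J}\|\w_t-\w\|^2 .
\]
By convexity, $R_J$ bounds the regret against $\w$. The following is Theorem~2 of \citet{UMA}, including the part that it inherits from their Theorem~1.

\begin{thm}[\citealp{UMA}]\label{thm:UMA}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $J=[p,q]\subseteq[T]$ have length $\tau$, and put
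\[
a=5+2\log_2(2q)+5d\log(\tau+1),\quad
\hat a=1+2\log_2(2q)+\log(\tau+1),\quad
b=2\lceil\log_2(\tau+1)\rceil .
\]
For every $\w\in\Omega$, UMA satisfies
\begin{gather*}
R_J\le10DG\,ab+3\sqrt{ab\,V_J},\qquad
R_J\le10DG\,\hat ab+3\sqrt{\hat ab\,\Vh_J},\\
R_J\le10DG\,\hat ab+21DG\sqrt{\hat a\tau}.
\end{gather*}
Moreover, $\Reg(J)\le(10DG+\frac9{2\beta})ab$ if the losses on $J$ are $\alpha$-exp-concave, and $\Reg(J)\le(10DG+\frac{9G^2}{2\lambda})\hat ab$ if they are $\lambda$-strongly convex.
\end{thm}

\paragraph{Normalization} Fix $\w_0\in\Omega$, and replace $\Omega$ by $(\Omega-\w_0)/D$ and $f_t$ by $\x\mapsto f_t(\w_0+D\x)/(DG)$. This divides $\Reg(J)$ and $R_J$ by $DG$, divides $V_J$ and $\Vh_J$ by $(DG)^2$, and turns $\alpha,\beta,\lambda$ into $\alpha DG,\beta DG,\lambda D/G$. In the algorithms and proofs, we therefore take $D=G=1$ and $\mathbf 0\in\Omega$.

\subsubsection{Technical challenge}
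All five bounds come from logarithmic upper bounds on
\begin{equation}\label{eq:goal}
\eta R_J-\eta^2V_J\qquad\text{and}\qquad\eta R_J-\eta^2\Vh_J .
\end{equation}
The interval $J$, the rate $\eta$ and the comparator $\w$ are known only in hindsight, and the second bound must not depend on $d$. UMA enumerates $\eta$, and learns $\w$ with ONS for the first quantity and with AOGD for the second. We let each expert propose the pair $(\eta,\w)$ that has so far made its quantity in \eqref{eq:goal} largest, up to a ridge penalty. The usual analysis of ridge regression costs a factor $d+1$, so the point that needs care is the removal of this factor from the second bound.

\subsection{A universal algorithm based on ridge regression}
An expert outputs a point of the lifted domain
\[
\K=\left\{(\eta\bu,\eta):\ \bu\in\Omega,\ 0\le\eta\le\tfrac12\right\}\subseteq\R^{d+1}.
\]
This is the convex hull of the origin and $\frac12(\Omega\times\{1\})$, so it is convex and compact. The $d\times(d+1)$ matrix $P_t=[-I\ \ \w_t]$ maps $(\eta\bu,\eta)$ to $\eta(\w_t-\bu)$. There are two types of experts, which differ only in their regression data:
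\[
\text{type 1:}\quad B_t=\g_t^\top P_t,\ \ \y_t=\tfrac12;
\qquad\qquad
\text{type 2:}\quad B_t=P_t,\ \ \y_t=\tfrac12\g_t .
\]
The loss of an expert of either type is
\begin{equation}\label{eq:loss}
\ell_t(\z)=\|B_t\z-\y_t\|^2-\|\y_t\|^2=\|B_t\z\|^2-\langle\g_t,P_t\z\rangle .
\end{equation}
At $\z=(\eta\w,\eta)$, the sum $-\sum_{t\in J}\ell_t(\z)$ equals the first quantity in \eqref{eq:goal} for type~1, and the second for type~2. For both types, every column of $B_t$ has norm at most $1$, and every $\z\in\K$ satisfies
\begin{equation}\label{eq:bounds}
|\langle\g_t,P_t\z\rangle|\le\|B_t\z\|\le\tfrac12,\qquad
\|B_t\z-\y_t\|\le1,\qquad \|\z\|^2\le\tfrac12 .
\end{equation}

Algorithm~\ref{alg} gives the procedure, where $\nu(t)$ is the largest power of two that divides $t$. We omit the superscript $E$ when discussing a single expert. The decision $\w_t$ is either $\mathbf 0$ or a convex combination of points of $\Omega$, so it is feasible. It also satisfies
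\begin{equation}\label{eq:balance}
\sum_{E\text{ active}}\pi^E P_t\z_t^E=\sum_{E\text{ active}}\pi^E\left(\eta_t^E\w_t-\bv_t^E\right)=\mathbf 0 .
\end{equation}
This includes the case of a zero denominator in Step~4, since then every $\z_t^E$ is zero.

\begin{algorithm}[t]
\caption{Sleeping Ridge Regression (SRR)}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE Create one expert $E$ of each type, with weight $\pi^E=1$, active during $[t,\,t+\nu(t)-1]$
\STATE Each active expert $E$, created in round $r$, computes with the losses of its type
\[
\z_t^E=(\bv_t^E,\eta_t^E)=\argmin_{\z\in\K}\ \|\z\|^2+\sum_{i=r}^{t-1}\ell_i(\z)
\]
\STATE Play $\w_t=\sum_E\pi^E\bv_t^E\big/\sum_E\pi^E\eta_t^E$, summing over active experts ($\w_t=\mathbf 0$ if the denominator is zero)
\STATE Observe $\g_t$, and multiply the weight of each active expert $E$ by $\exp(-\ell_t(\z_t^E))$
\ENDFOR
\end{algorithmic}
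\end{algorithm}

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $J=[p,q]\subseteq[T]$ have length $\tau$, and put
\[
c=\tfrac12+\log(2q)+(d+1)\log(\tau+1),\quad
\hat c=\tfrac12+\log(2q)+2\log(\tau+1),\quad
m=\lceil\log_2(\tau+1)\rceil .
\]
For every $\w\in\Omega$, SRR satisfies
\[
R_J\le2DG\,mc+2\sqrt{mc\,V_J},\qquad
R_J\le2DG\,m\hat c+2\sqrt{m\hat c\,\Vh_J},\qquad
R_J\le9DG\sqrt{\hat c\tau}.
\]
Moreover, $\Reg(J)\le\frac2\beta mc$ if the losses on $J$ are $\alpha$-exp-concave, and $\Reg(J)\le2\max\{DG,\frac{G^2}\lambda\}m\hat c$ if they are $\lambda$-strongly convex.
\end{thm}

\paragraph{Remark} We have $m=b/2$ and $c\le a$, and also $\hat c\le\hat a$ because $\tau+1\le2q$. Hence SRR satisfies every inequality of Theorem~\ref{thm:UMA}. Like UMA, it queries one gradient per round, does not know $T$, $\alpha$ or $\lambda$, and allows the type of the losses to change over time. At most one active pair of experts has any given lifetime, so at most $2(\lfloor\log_2t\rfloor+1)$ experts are active in round $t$, whereas UMA keeps $\Theta(\log^2t)$. Each of our experts stores a quadratic in $d+1$ variables and performs one generalized projection onto $\K$ per round. The experts of UMA project onto $\Omega$, which may be cheaper.

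\section{Analysis}\label{sec:analysis}
We deduce Theorem~\ref{thm:main} from two lemmas, and then prove the lemmas.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Both lemmas concern an expert that is created in round $r$ and is still active in round $s$. The first bounds the meta-regret.

\begin{lemma}\label{lem:meta}
If $N_s$ experts are created in rounds $1,\ldots,s$, then $-\sum_{t=r}^s\ell_t(\z_t)\le\log N_s$.
\end{lemma}

For SRR we have $N_s=2s$. The second lemma bounds the expert-regret.

\begin{lemma}\label{lem:expert}
Let $n=s-r+1$. For every $\z\in\K$,
\[
\sum_{t=r}^s\ell_t(\z_t)-\sum_{t=r}^s\ell_t(\z)\le\frac12+
\begin{cases}(d+1)\log(n+1)&\text{for type 1},\\ 2\log(n+1)&\text{for type 2}.\end{cases}
\]
\end{lemma}

Let $r_1=p$ and $r_{i+1}=r_i+\nu(r_i)$. Cutting $J$ at these rounds gives nonempty pieces $J_i=[r_i,\min\{r_{i+1}-1,q\}]$ for $i=1,\ldots,l$, and the experts created in round $r_i$ are active throughout $J_i$. Since $r_i$ is an odd multiple of $\nu(r_i)$, we have $\nu(r_{i+1})\ge2\nu(r_i)$. So the lengths of $J_1,\ldots,J_{l-1}$ at least double from one to the next. It follows that $\tau\ge2^{l-1}$, and
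\begin{equation}\label{eq:chain}
l\le m,\qquad
\sum_{i=1}^l\sqrt{|J_i|}\le\sqrt\tau+\sum_{j\ge0}\sqrt{2^{-j}\tau}\le\frac92\sqrt\tau .
\end{equation}
Adding the two lemmas at $\z=(\eta\w,\eta)$ gives, for every $\eta\in(0,\frac12]$,
\begin{equation}\label{eq:piece}
R_{J_i}\le\eta V_{J_i}+\frac c\eta,\qquad R_{J_i}\le\eta\Vh_{J_i}+\frac{\hat c}\eta .
\end{equation}
Summing over the pieces, we obtain
\begin{equation}\label{eq:master}
R_J\le\eta V_J+\frac{mc}\eta,\qquad R_J\le\eta\Vh_J+\frac{m\hat c}\eta .
\end{equation}
It remains to choose $\eta$.

\emph{Second-order bounds.} Take $1/\eta=2+\sqrt{V_J/(mc)}$ in the first inequality of \eqref{eq:master}, and $1/\eta=2+(\Vh_J/(m\hat c))^{1/2}$ in the second.

\emph{Convex functions.} Each piece satisfies $R_{J_i}\le2\sqrt{\hat c|J_i|}$. If $|J_i|\ge4\hat c$, this is \eqref{eq:piece} with $\Vh_{J_i}\le|J_i|$ and $\eta=\sqrt{\hat c/|J_i|}$. Otherwise it follows from $R_{J_i}\le|J_i|$. By \eqref{eq:chain}, $R_J\le9\sqrt{\hat c\tau}$.

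\emph{Strongly convex functions.} The regret against $\w$ is at most $R_J-\frac\lambda2\Vh_J$. Take $\eta=\frac12\min\{1,\lambda\}$ in \eqref{eq:master}.

\emph{Exp-concave functions.} We repeat a calculation of \citet{HAK}. Since $2\beta\le\alpha$, the function $e^{-2\beta f_t}$ is concave, and so lies below its tangent at $\w_t$. With $x=2\beta\langle\g_t,\w_t-\w\rangle\in[-\frac14,\frac14]$, this gives
\[
2\beta\left(f_t(\w_t)-f_t(\w)\right)\le\log(1+x)\le x-\frac{x^2}4 .
\]
The regret against $\w$ is therefore at most $R_J-\frac\beta2V_J$. Take $\eta=\beta/2$ in \eqref{eq:master}. \qed

\subsection{Proof of Lemma~\ref{lem:meta}}
For an expert $E$ that is active in round $t$, let $x^E=\langle\g_t,P_t\z_t^E\rangle$. We use \eqref{eq:loss}, \eqref{eq:bounds} and the elementary inequality $x-x^2\le\log(1+x)$ for $x\ge-\frac12$ \citep{CMS} to get
\[
\exp\left(-\ell_t(\z_t^E)\right)\le\exp\left(x^E-(x^E)^2\right)\le1+x^E .
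\]
By \eqref{eq:balance}, $\sum_E\pi^Ex^E=0$, so Step~5 does not increase the total weight. Let retired experts keep their last weights. The total then grows only by $1$ for each new expert, and after round $s$ it is at most $N_s$. One of its terms is $\exp(-\sum_{t=r}^s\ell_t(\z_t))$, and all terms are positive. \qed

\subsection{Proof of Lemma~\ref{lem:expert}}
Define
\[
F_t(\z)=\|\z\|^2+\sum_{i=r}^t\ell_i(\z),\qquad
A_t=I+\sum_{i=r}^tB_i^\top B_i,\qquad
M_t=B_tA_t^{-1}B_t^\top .
\]
The eigenvalues of $M_t$ lie in $[0,1)$, because $A_t\succ B_t^\top B_t$. Let $\kappa_t$ be the largest one, so that $\|B_t\bh\|\le\sqrt{\kappa_t}\|\bh\|_{A_t}$ for all $\bh$.

Take $\bh=\z_{t+1}-\z_t$, where $\z_{t+1}$ denotes the minimizer of $F_t$ over $\K$. The optimality of $\z_t$ gives $\langle\nabla F_{t-1}(\z_t),\bh\rangle\ge0$. Expanding the quadratic $F_t$ at $\z_t$ and using \eqref{eq:bounds},
\begin{align*}
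F_t(\z_{t+1})-F_{t-1}(\z_t)-\ell_t(\z_t)
&=\langle\nabla F_{t-1}(\z_t),\bh\rangle+2\langle B_t\z_t-\y_t,B_t\bh\rangle+\|\bh\|_{A_t}^2\\
&\ge-2\sqrt{\kappa_t}\|\bh\|_{A_t}+\|\bh\|_{A_t}^2\ \ge\ -\kappa_t .
\end{align*}
Sum over $t$, and use $F_{r-1}(\z_r)=0$ and $F_s(\z_{s+1})\le F_s(\z)$. The expert-regret is then at most $\|\z\|^2+\sum_t\kappa_t\le\frac12+\sum_t\kappa_t$.

To bound $\sum_t\kappa_t$, note that $\det A_{t-1}/\det A_t=\det(I-A_t^{-1}B_t^\top B_t)=\det(I-M_t)$. The diagonal entries of $A_s$ are at most $n+1$, so Hadamard's inequality gives
\begin{equation}\label{eq:det}
(n+1)^{-(d+1)}\le\frac1{\det A_s}=\prod_{t=r}^s\det(I-M_t).
\end{equation}
For type~1, $M_t$ is the scalar $\kappa_t$. The product is at most $\exp(-\sum_t\kappa_t)$, and hence $\sum_t\kappa_t\le(d+1)\log(n+1)$.

For type~2, $M_t$ has $d-1$ further eigenvalues, and they cancel the dimension. The upper left $d\times d$ block of $A_t$ is $kI$, where $k=t-r+2$. For a unit vector $\x\in\R^d$ and $\bh=(-\x,0)$, we thus have $B_t\bh=\x$ and $\|\bh\|_{A_t}^2=k$. By the Cauchy--Schwarz inequality,
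\[
1=\langle B_t^\top\x,\bh\rangle^2\le k\,\x^\top M_t\x .
\]
Every eigenvalue of $M_t$ is therefore at least $1/k$, and $\det(I-M_t)\le e^{-\kappa_t}(1-1/k)^{d-1}$. Since $\prod_{k=2}^{n+1}(1-1/k)=1/(n+1)$, inequality \eqref{eq:det} implies
\[
(n+1)^{-(d+1)}\le\exp\Big(-\sum_t\kappa_t\Big)(n+1)^{-(d-1)},
\]
that is, $\sum_t\kappa_t\le2\log(n+1)$. \qed

\section{Conclusion and future work}
Dual adaptivity follows from two facts: the tilted average does not increase the total weight of the experts, and ridge regression on the lifted domain competes with all learning rates at once. Together they give all the guarantees of \citet{UMA} with a logarithmic number of experts.

The factor $m$ is caused only by retiring experts. If none is retired, then $J$ is a single piece, and the same proof gives Theorem~\ref{thm:main} with $m=1$ and $2t$ active experts. We do not know whether this factor can be removed while keeping $O(\log t)$ experts.

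\appendix
\section{Additional proofs}\label{app}
Nothing above depends on this appendix, which proves the bounds for UMA itself. Here the grid and the two update rules are part of the statement, so the outline is that of \citet{UMA}. There are two savings: one computation covers both update rules, and we sum over intervals before tuning.

\subsection{Proof of Theorem~\ref{thm:UMA}}
\paragraph{The algorithm} UMA commutes with our normalization, so let $D=G=1$. The GC intervals are $[i2^k,(i+1)2^k-1]$ with $i\ge1$ and $k\ge0$. UMA runs two experts on each GC interval $[r,s]$, of length $n$, for each rate $\eta=2^{-j}/5$ with $0\le j\le\lceil\frac12\log_2n\rceil$. An expert holds a point $\bu_t\in\Omega$, with $\bu_r$ arbitrary, and has a loss $\phi_t$. Writing $\nabla_t=\nabla\phi_t(\bu_t)$, it takes $\bu_{t+1}$ to be the projection of $\bu_t-H_t^{-1}\nabla_t$ onto $\Omega$ in the norm $\|\cdot\|_{H_t}$. With $\gamma=25/56$ and $h_t=2\eta^2(1+\sum_{i=r}^t\|\g_i\|^2)$, the two cases are
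\begin{align*}
\text{ONS:}\quad&\phi_t(\bu)=-\eta\langle\g_t,\w_t-\bu\rangle+\eta^2\langle\g_t,\w_t-\bu\rangle^2,
&H_t&=\tfrac1\gamma I+\gamma\textstyle\sum_{i=r}^t\nabla_i\nabla_i^\top,\\
\text{AOGD:}\quad&\phi_t(\bu)=-\eta\langle\g_t,\w_t-\bu\rangle+\eta^2\|\g_t\|^2\|\w_t-\bu\|^2,
&H_t&=h_tI .
\end{align*}
The experts start with weight $1$ and are combined as in Steps~4 and~5 of Algorithm~\ref{alg}, with $\z_t=(\eta\bu_t,\eta)$ and with $\phi_t(\bu_t)$ in place of $\ell_t(\z_t)$.\footnote{The listing of UMA omits a hat in the loss update of the AOGD experts. As in the original analysis, each loss is evaluated at the expert's own point.}

\paragraph{Meta-regret} For $x=\langle\g_t,P_t\z_t\rangle$, we have $|x|\le\frac15$ and $-\phi_t(\bu_t)\le x-x^2$, so the proof of Lemma~\ref{lem:meta} applies. At most $s2^{-k}$ GC intervals of length $2^k$ start by round $s$. Hence $N_s\le2s\sum_{k\ge0}2^{-k}(1+\lceil k/2\rceil)=\frac{20}3s$, and $\log N_s\le2\log_2(2s)$.

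\paragraph{Expert-regret} In both cases $\|\nabla_t\|^2\le(\frac75\eta\|\g_t\|)^2\le2\eta^2\|\g_t\|^2$, and for ONS $\nabla_t$ is parallel to $\g_t$. Thus $H_t-H_{t-1}\preceq\nabla^2\phi_t$. Since $\phi_t$ is quadratic and the projection does not increase the distance to $\w$,
\begin{align*}
2\left(\phi_t(\bu_t)-\phi_t(\w)\right)
&\le2\langle\nabla_t,\bu_t-\w\rangle-\|\bu_t-\w\|^2_{H_t-H_{t-1}}\\
&\le\|\bu_t-\w\|^2_{H_{t-1}}-\|\bu_{t+1}-\w\|^2_{H_t}+\|\nabla_t\|^2_{H_t^{-1}} .
\end{align*}
The last term equals $\frac1\gamma(1-\det H_{t-1}/\det H_t)$ for ONS, and is at most $1-h_{t-1}/h_t$ for AOGD. Apply $1-x\le\log(1/x)$ and telescope, noting that $\det H_s/\det H_{r-1}\le(n+1)^d$ for ONS and that $h_s/h_{r-1}\le n+1$. The expert-regret is at most $\frac1{2\gamma}(1+d\log(n+1))$ for ONS, and at most $\eta^2+\frac12\log(n+1)$ for AOGD.

\paragraph{Summing and tuning} For a GC interval $J'\subseteq J$ and any $\eta$ in its grid, the two bounds add up to $R_{J'}\le\eta V_{J'}+a/\eta$. It follows that
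\begin{equation}\label{eq:grid}
R_{J'}\le\eta V_{J'}+\frac{2a}\eta\qquad\text{for all }\eta\in(0,\tfrac15].
\end{equation}
Indeed, if $\eta$ is at least the smallest grid point $\eta_0$, round it down to the grid. Otherwise use $\eta_0$, for which $\eta_0^2V_{J'}\le\eta_0^2|J'|\le1\le a$. The same holds with $(\Vh,\hat a)$ in place of $(V,a)$.

Two GC intervals are nested or disjoint, so the maximal ones inside $J$ partition $J$. No three of them have the same length, since the middle one could then be doubled inside $J$. There are thus at most $b$ of them, and the square roots of their lengths sum to at most $2\sum_{j\ge0}\sqrt{2^{-j}\tau}\le7\sqrt\tau$. Summing \eqref{eq:grid} gives
\[
R_J\le\eta V_J+\frac{2ab}\eta,\qquad R_J\le\eta\Vh_J+\frac{2\hat ab}\eta\qquad\text{for all }\eta\in(0,\tfrac15].
\]
The choice $1/\eta=5+\sqrt{V_J/(2ab)}$ and its analogue for $\Vh_J$ give the two second-order bounds, as $2\sqrt2\le3$. The same tuning on a single piece gives $R_{J'}\le10\hat a+3\sqrt{\hat a|J'|}$, and these sum to the third bound. Finally, as in Section~\ref{sec:proof}, the choices $\eta=\beta/2$ and $\eta=\min\{\frac15,\frac\lambda2\}$ bound the regret by $4ab/\beta$ for exp-concave losses and by $\max\{10,4/\lambda\}\hat ab$ for strongly convex losses. \qed

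\end{document}
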